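\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{\bf Small Divisors and the Existence of the Debiasing Term in Panel Data with Endogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Debiased estimators of average derivatives in nonparametric panel models with two-way fixed effects presuppose a Riesz representer. We ask when it exists and find that the answer is arithmetic. With two periods and as many instruments as regressors, let $A$ be the matrix that carries the fitted regressors of the first period to those of the second. Among first stages for which $A$ has eigenvalues on both sides of the unit circle, there is a dense $G_\delta$ set on which no estimator attains any polynomial rate. In Gaussian designs with small covariance drift, an explicit estimator is nevertheless $\sqrt N$-consistent at almost every first stage. Without covariance drift we compute the minimax exponent exactly. For two regressors it is read off a continued fraction and takes every value in $[0,1/2]$. When such a first stage varies with a continuous time-invariant covariate, nonexistence becomes the rule, and for two regressors we find the minimax rate up to a logarithmic factor.
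\end{abstract}

\section{Introduction}

The effect of a continuous treatment is often summarized by the average derivative of a structural function. Under endogeneity, $\sqrt N$-inference on this parameter rests on a Riesz representer: a function of the instruments whose covariance with the outcome reproduces the parameter. The role of this condition is well understood \citep{st,in}, and debiased machine learning methods assume it or a stronger version \citep{bennett,bakhitov}.

\citet{wsx} bring this approach to panels with two-way fixed effects. Their model combines a sequentially exogenous treatment, completely endogenous covariates with external instruments, and time-invariant covariates. Its distinctive feature is that differencing leaves the same unknown function evaluated at two different arguments. \citet{ff} and \citet{sl} study how to recover the function itself from such equations, with endogenous regressors and lagged outcomes respectively. For the average derivative, \citet{wsx} assume that a representer exists. We know of no work that determines which first stages have one.

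We study this question for a linear first stage with two periods and as many instruments as regressors. Let $\rho_1,\ldots,\rho_d$ be the eigenvalues of the matrix that links the fitted regressors of the two periods. Linear instrumental variables estimation requires only $\rho_j\ne1$. The representer turns out to be a series whose denominators are all the numbers $\rho_1^{\nu_1}\cdots\rho_d^{\nu_d}-1$. These come arbitrarily close to zero as soon as one eigenvalue is inside the unit circle and another is outside. That happens, for instance, when a mean-reverting treatment is accompanied by an endogenous covariate whose instrument acts more strongly in the later period.

The paper makes four contributions. First, without Gaussian assumptions, we show that among such first stages there is a dense set at which the best rate is at most logarithmic. There is also a dense $G_\delta$ set at which no polynomial rate is attainable. Both statements hold for every finite order of smoothness, and the linear rank condition holds throughout.

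Second, for Gaussian designs with small covariance drift we give the representer explicitly. It exists at almost every first stage, and it yields a $\sqrt N$-consistent estimator even when the first-stage coefficients are estimated. Thus the typical design in the sense of measure and the typical design in the sense of Baire category behave in opposite ways.

Third, without covariance drift we express the exact minimax exponent through a Diophantine index of the eigenvalues.

Fourth, we show that the exceptional null set cannot be ignored. If the first stage varies with a continuous covariate, it typically sweeps through this set, and the representer fails to exist on an open set of first-stage coefficient functions.

Denominators of this form are the small divisors of the normal form theory of Poincar\'e and Siegel. We borrow from that theory the division into two spectral regimes and the idea that a varying frequency ratio must cross resonances \citep[see][]{arnold}. The closest statistical precedent is \citet{jr}, where minimax risks in boxcar deconvolution depend on the Diophantine properties of the kernel width. There the small divisors come from the zeros of the Fourier transform of a discontinuous kernel. Here they are created by the removal of the fixed effect, and they occur with Gaussian data. Our last result is related to the irregular identification and trimming in \citet{gp}.

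Section~\ref{sec2} describes the model and Section~\ref{sec3} constructs the estimator. Section~\ref{sec4} states the results, Section~\ref{sec5} gives examples, and Section~\ref{sec6} discusses what remains open. All proofs are in the appendix.

\section{Framework Setup}\label{sec2}

We observe $N$ independent copies of $(Y_1,Y_2,V_1,V_2,Z)$, with $V_t,Z\in\R^d$ and
\begin{equation}\label{model}
\begin{gathered}
Y_t=\gamma_0(V_t)+\mu+\lambda_t+\varepsilon_t,\qquad t=1,2,\\
\E(\varepsilon_1\mid Z,\mu)=0,\qquad \E(\varepsilon_2\mid Z,Z^+,\mu)=0.
\end{gathered}
\end{equation}
Here $\mu$ is an unrestricted individual effect, $\lambda_1,\lambda_2$ are unknown constants, and $Z^+$ is a possibly empty subvector of $V_2$. The two-period static model of \citet{wsx} with a treatment $D_t$, endogenous covariates $X_t$ and instruments $I$ is obtained with $V_t=(D_t,X_t')'$, $Z=(D_1,I')'$ and $Z^+=D_2$. For a fixed nonzero $e\in\R^d$, the estimand is
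\[
\theta_0=\theta(\gamma_0),\qquad \theta(h)=\E[\partial_eh(V_2)].
\]

\begin{assumption}\label{a1}
$V_1=Z+U_1$ and $V_2=m+AZ+U_2$, where $(U_1,U_2)$ has mean zero and is independent of $Z$. The matrix $\Var(Z)$ is nonsingular, and $|Z|+|U_1|+|U_2|$ has a finite exponential moment.
\end{assumption}
\noindent The first equation normalizes $Z$ to be the fitted value of $V_1$. A sequentially exogenous regressor corresponds to a zero coordinate of $U_1$, and $m$ is a time effect in the regressors. We hold the law of $(Z,U_1,U_2)$ fixed and known, and call $(A,m)$ the first stage.

Fix an integer $s\ge1$. Let $\Gamma$ be the set of $C^s$ functions whose partial derivatives of orders $0,\ldots,s$ are bounded by one in absolute value. Write $\Delta$ for the difference between periods 2 and 1. Let $\mathcal P(A,m)$ be the set of laws that satisfy \eqref{model} and Assumption~\ref{a1} with $\gamma_0\in\Gamma$ and $\E[(\Delta\varepsilon)^2\mid Z]\le5$. The number 5 is chosen for convenience. The minimax risk is
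\[
\cR_N=\inf_{\widehat\theta}\sup_{\mathcal P(A,m)}\E|\widehat\theta-\theta_0|,
\]
where estimators may use the outcomes in levels and the true first stage.

Put $\cT h(Z)=\E[h(V_2)-h(V_1)\mid Z]$. We call $\alpha\in L^2(Z)$ a \emph{representer} if
\begin{equation}\label{riesz}
\E[\alpha(Z)]=0\quad\text{and}\quad\E[\alpha(Z)\cT h(Z)]=\theta(h)\quad\text{for all }h\in\Gamma.
\end{equation}
Condition (7) of \citet{wsx} implies \eqref{riesz}, so their condition fails whenever ours does.

For a nonzero $\nu\in\{0,1,\ldots\}^d$, write $|\nu|=\sum_j\nu_j$ and $\rho^\nu=\prod_j\rho_j^{\nu_j}$, where the $\rho_j$ are the eigenvalues of $A$. An equality $\rho^\nu=1$ is a \emph{resonance} of order $|\nu|$. Let $\mathcal A$ be the set of real matrices with distinct nonzero eigenvalues and no resonance of order two for which $e,Ae,\ldots,A^{d-1}e$ span $\R^d$. This set is open and has full measure, and its members have no eigenvalue on the unit circle. We call $A\in\mathcal A$ a \emph{node} if all its eigenvalues lie on one side of the unit circle, and a \emph{saddle} otherwise. The open set of saddles is $\mathcal S$.

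A prime denotes transposition without conjugation. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable or the operator norm of a matrix. The letter $K$ denotes a positive constant that may change between occurrences. It may depend on the design and on $s$, but not on $N$, $\gamma_0$ or a running index $\nu$.

\section{Estimation}\label{sec3}

\subsection{Overview}

If a representer exists, its sample covariance with $\Delta Y$ estimates $\theta_0$ at rate $N^{-1/2}$. Finding one amounts to inverting the adjoint of $\cT$. On polynomials ordered by degree, $\cT$ is block triangular and its eigenvalues, apart from that of the constants, are the numbers $\rho^\nu-1$. For a node these are bounded away from zero. For a saddle they are not, and what matters is how quickly they approach zero. In Gaussian designs we can diagonalize the problem exactly.

\begin{assumption}\label{a2}
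$Z\sim N(0,I_d)$ and $U_t\sim N(0,\Omega_t)$, where $\Omega_t$ may be singular.
\end{assumption}
\noindent The choice $\Var(Z)=I_d$ can be reached by a linear change of coordinates. Write $\Sigma_t=\Var(V_t)$. For $A\in\mathcal A$, there are a unique vector $w$ and a unique symmetric matrix $S$ such that
\begin{equation}\label{wS}
Aw-w=m,\qquad ASA'-S=\Sigma_2-\Sigma_1.
\end{equation}
Let the columns of $P$ be unit eigenvectors of $A$, put $\kappa=\|P\|\|P^{-1}\|$, and define
\[
\mathcal U=\{A\in\mathcal A:\ \|S\|+\kappa^2\|ASA'\|<1\}.
\]
This is what we mean by small covariance drift. The set $\mathcal U$ is open and contains every $A\in\mathcal A$ for which $\Sigma_1=\Sigma_2$. No restriction is placed on $m$.

\subsection{Estimation Algorithm}

The transform $\cB\phi(\xi)=\E[\phi(Z)\exp(\xi'Z-\xi'\xi/2)]$ is an isometry from complex $L^2(Z)$ onto the space of entire functions $F$ on $\mathbb C^d$ with finite squared norm $\pi^{-d}\int|F(\xi)|^2\exp(-|\xi|^2)\,d\xi$ \citep{bargmann}. Set
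\[
p(\xi)=w'\xi+\tfrac12\xi'S\xi,\qquad f(\xi)=(e'\xi)\exp\{p(A'\xi)\}=\sum_{|\nu|\ge1}f_\nu(\xi),
\]
where $f_\nu$ is the term proportional to $(P'\xi)^\nu$ in the Taylor expansion in the coordinates $P'\xi$. Define instruments $\phi_\nu$ by
\[
\cB\phi_\nu=f_\nu\exp(-p).
\]
Lemma~\ref{linst} shows that, for $A\in\mathcal U$, these functions have mean zero and exponentially decaying norms, and that for every $h\in\Gamma$
\begin{equation}\label{diag}
\E[\phi_\nu(Z)\cT h(Z)]=(\rho^\nu-1)\E[\phi_\nu(Z)h(V_1)],\qquad
\sum_\nu\E[\phi_\nu(Z)h(V_1)]=\theta(h).
\end{equation}
The candidate representer is therefore the limit of the real functions
\begin{equation}\label{series}
\alpha_J=\sum_{1\le|\nu|\le J}\frac{\phi_\nu}{\rho^\nu-1}.
\end{equation}
If $m=0$ and $\Sigma_1=\Sigma_2$, only the terms with $|\nu|=1$ survive and we recover linear instrumental variables. A time effect in the regressors is enough to bring in the higher-order terms.

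\begin{algorithm}[Estimator of $\theta_0$ with unknown first stage]\label{alg}\
\begin{enumerate}[leftmargin=0.6cm]
\item Divide the individuals into two halves. On the first half, regress $V_2$ on $Z$ and a constant to obtain $(\widehat A,\widehat m)$.
\item Let $\widehat\alpha$ be \eqref{series} evaluated at $(\widehat A,\widehat m)$ with $J=\lceil(\ln N)^2\rceil$. Set $\widehat\alpha=0$ if $\widehat A\notin\mathcal U$ or a denominator vanishes.
\item Let $\widehat\theta$ be the sample covariance of $\widehat\alpha(Z)$ and $\Delta Y$ on the second half.
\end{enumerate}
\end{algorithm}

\section{Asymptotic Theory}\label{sec4}

We begin with the negative result, which does not use normality.

\begin{theorem}\label{t1}
Suppose Assumption~\ref{a1} holds.
\begin{enumerate}[label=(\roman*)]
\item If $A\in\mathcal A$ has a resonance of order $n$, then for every $m$ outside the zero set of a nonzero polynomial no representer exists, and $\cR_N\ge K^{-1}(\ln N)^{-n}$ for large $N$. Resonant matrices are dense in $\mathcal S$.
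\item Let $r_N>0$ satisfy $r_N(\ln N)^n\to0$ for every $n$. On a dense $G_\delta$ subset of $\mathcal S\times\R^d$,
\[
\limsup_{N\to\infty}\cR_N/r_N=\infty.
\]
In particular, on a dense $G_\delta$ subset no representer exists and $\cR_N$ is not $O(N^{-a})$ for any $a>0$.
\end{enumerate}
\end{theorem}
\noindent By (i), no estimator has a polynomial rate uniformly over a nonempty open subset of $\mathcal S\times\R^d$. The proof also exhibits a polynomial $h$ of degree at most $n$ with $\cT h$ constant and $\theta(h)\ne0$. At such a first stage, the population equations behind the penalized GMM step of \citet{wsx} have no solution, for any dictionary of instruments, once the dictionary of regressors spans the polynomials of degree at most $n$.

For the positive result we keep the divisors polynomially far from zero.

\begin{assumption}\label{a3}
$\inf_{|\nu|\ge1}|\nu|^{d+1}|\rho^\nu-1|>0$.
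\end{assumption}

\begin{theorem}\label{t2}
Assumption~\ref{a3} holds for every node and for Lebesgue almost every saddle. If Assumptions~\ref{a1} to \ref{a3} hold and $A\in\mathcal U$, then for every $m$ the functions $\alpha_J$ converge in $L^2$ to a representer, and $\cR_N\asymp N^{-1/2}$. Moreover, the estimator of Algorithm~\ref{alg} satisfies $\widehat\theta-\theta_0=O_p(N^{-1/2})$ uniformly over $\mathcal P(A,m)$.
\end{theorem}
\noindent Theorems~\ref{t1} and \ref{t2} both apply on the open set $\mathcal U\cap\mathcal S$. The estimator succeeds because the resonances within sampling error of a good matrix have order far above $J$. The failure in Theorem~\ref{t1}(ii) is not explained by lack of identification. Nonresonant matrices also form a dense $G_\delta$ set, and at every nonresonant $A\in\mathcal U$, \eqref{diag} identifies $\theta_0$ as $\lim_J\E[\alpha_J\Delta Y]$.

To describe what lies between the two extremes, define
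\[
\sigma(A)=\limsup_{|\nu|\to\infty}\frac{-\ln|\rho^\nu-1|}{|\nu|\ln|\nu|}\in[0,\infty].
\]
A resonant matrix has $\sigma(A)=\infty$, since multiples of a resonant index are resonant.

\begin{theorem}\label{t3}
Suppose Assumptions~\ref{a1} and \ref{a2} hold, $A\in\mathcal A$ and $\Sigma_1=\Sigma_2$. For almost every $m$,
\begin{equation}\label{exponent}
\sup\{a\ge0:\ \cR_N=O(N^{-a})\}=\min\Big\{\frac12,\ \frac1{4\sigma(A)}\Big\}.
\end{equation}
If $\sigma(A)<1/2$, a representer exists for every $m$. If $\sigma(A)>1/2$, none exists for almost every $m$.
\end{theorem}
\noindent The exponent does not depend on the smoothness $s$.

Finally, we add a time-invariant covariate $C$. It enters both $\gamma_0(V_t,C)$ and the instruments $(Z,C)$, and the definitions of $\Gamma$, $\cT$, $\cR_N$ and the representer are modified accordingly.

\begin{assumption}\label{a4}
$C$ is uniform on $[0,1]$ and independent of $(Z,U_1,U_2)$. Assumptions~\ref{a1} and \ref{a2} hold with $A$ replaced by $A(C)$, where $A:[0,1]\to\mathcal S$ is $s$ times continuously differentiable.
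\end{assumption}
\noindent Label the eigenvalues continuously with $|\rho_1(c)|<1<|\rho_2(c)|$, and put
\[
\omega(c)=\frac{\ln|\rho_2(c)|}{-\ln|\rho_1(c)|}.
\]

\begin{theorem}\label{t4}
Suppose Assumption~\ref{a4} holds.
\begin{enumerate}[label=(\roman*)]
\item If $\omega$ is not constant, then for every $m$ outside the zero set of a nonzero polynomial no representer exists, and for large $N$
\[
\cR_N\ge N^{-(s+1)/(2s+3)}(\ln N)^{-K}.
\]
\item If $d=2$, $A(c)\in\mathcal U$ for all $c$, and the derivative of $\omega$ never vanishes, then $\cR_N\le KN^{-(s+1)/(2s+3)}$ for every $m$.
\end{enumerate}
\end{theorem}
\noindent The hypothesis of (i) is open and dense among paths of saddles. It holds even though $A(c)-I_d$ is uniformly invertible, so the linear first stage is strong at every value of the covariate.

\section{Examples}\label{sec5}

\subsection{One treatment and one endogenous covariate}

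Let $Z=(D_1,I)'$, $e=(1,0)'$ and
\[
\begin{aligned}
D_2&=m_1+\rho_1D_1+U_{21},\\
X_1&=I+U_{12},\qquad X_2=m_2+bD_1+\rho_2I+U_{22},
\end{aligned}
\]
with $0<\rho_1<1<\rho_2$, $\rho_1\rho_2\ne1$ and $b\ne0$. Then $A\in\mathcal S$. If $\Var(U_{12})$ is large, $\Sigma_1-AA'$ is positive definite. Taking Gaussian shocks with $\Omega_2=\Sigma_1-AA'$ gives $\Sigma_1=\Sigma_2$, so a neighborhood of $A$ lies in $\mathcal U\cap\mathcal S$.

Take $\rho_1=1/2$. If $\rho_2=3$, then $|3^k2^{-j}-1|\ge2^{-j}$ for $(j,k)\ne0$, so $\sigma(A)=0$ and the rate is $N^{-1/2}$. If $\rho_2=4$, then $\rho_1^2\rho_2=1$, and for almost every $m$ the risk is at least of order $(\ln N)^{-3}$. The stronger instrument gives the far slower rate.

In general $\rho^\nu=\rho_1^{\nu_1-\omega\nu_2}$ with $\omega=-\ln\rho_2/\ln\rho_1$. For irrational $\omega$ with continued fraction convergents $p_k/q_k$, the best approximation property and $|q_k\omega-p_k|\asymp1/q_{k+1}$ give
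\[
\sigma(A)=\frac1{1+\omega}\limsup_{k\to\infty}\frac{\ln q_{k+1}}{q_k\ln q_k}.
\]
After any initial segment, the partial quotients $\lceil q_k^{\sigma(p_k+q_k)}\rceil$ produce a prescribed value $\sigma\in[0,\infty)$. Rational $\omega$ gives $\sigma(A)=\infty$. Hence each exponent in $[0,1/2]$ occurs in \eqref{exponent} for a dense set of $\omega$.

\subsection{One additional instrument}

Suppose $\Sigma_1=\Sigma_2$ in a Gaussian design and $U_2=gZ_0+\widetilde U_2$, where $Z_0\sim N(0,1)$ is a further valid instrument, independent of $(Z,U_1,\widetilde U_2)$. Using $Z+kZ_0$ as the instrument vector replaces $A$ by $A+gk'$. If $g,Ag,\ldots,A^{d-1}g$ span $\R^d$, then $k$ can be chosen to give $A+gk'$ any prescribed real eigenvalues \citep{wonham}. Choose distinct values in $(0,1)$. The proof of Theorem~\ref{t2} does not use the spanning condition on $e$, so it yields a representer. One generic overidentifying instrument therefore removes the obstruction in these designs.

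\section{Conclusion}\label{sec6}

In just-identified panels, a strong linear first stage does not guarantee that the debiasing term exists. In the Gaussian designs studied here it always exists when the eigenvalues of $A$ lie on one side of the unit circle. When they lie on both sides, its existence and the minimax rate depend on their arithmetic, and a continuous covariate typically destroys it. Since $A$ is the coefficient in a linear instrumental variables regression of $V_2$ on $V_1$, the two cases are easy to tell apart in data.

Several questions remain. Our upper bounds require Gaussian designs with small covariance drift. We have not decided existence at $\sigma(A)=1/2$ or closed the logarithmic gap in Theorem~\ref{t4}. Longer panels supply additional lags and equations, which can act like the extra instrument of Section~\ref{sec5}, and we have not characterized when they do.

\appendix
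\section{Proofs}

\subsection{Auxiliary lemmas}

The first two lemmas remain valid, with the same proofs, when $Z$ and $V_t$ are replaced by $(Z,C)$ and $(V_t,C)$.

\begin{lemma}\label{lup}
For real $\alpha\in L^2(Z)$ with mean zero, the sample covariance of $\alpha(Z)$ and $\Delta Y$ has mean $\E[\alpha\,\cT\gamma_0]$ and variance at most $K\|\alpha\|^2/N$. In particular, $\cR_N=O(N^{-1/2})$ if a representer exists.
\end{lemma}
\begin{proof}
Put $B=\Delta\gamma_0+\Delta\varepsilon$. Then $\E(B\mid Z)=\cT\gamma_0$ and $\E(B^2\mid Z)\le18$. The sample covariance is the U-statistic with kernel $\frac12\{\alpha(Z_i)-\alpha(Z_j)\}(B_i-B_j)$, whose second moment is at most $K\|\alpha\|^2$.
\end{proof}

\begin{lemma}\label{llow}
If $g\in\Gamma$ and $\Var(\cT g)\le1/N$, then $\cR_N\ge|\theta(g)|/4$. In particular, $\cR_N\ge K^{-1}N^{-1/2}$.
\end{lemma}
\begin{proof}
We use Le Cam's two-point method. Let $\mu^0$ be uniform on $[-M,M]$ with $M>1$, and let $\zeta\sim N(0,1)$, independently of each other and of $(Z,V_1,V_2)$. For $h\in\{0,g\}$ set
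\begin{gather*}
\gamma_0=h,\qquad\mu=\mu^0-h(V_2),\qquad\lambda_1=\E[\cT h],\qquad\lambda_2=0,\\
\varepsilon_1=\zeta+\Delta h-\E[\Delta h\mid Z,\mu],\qquad\varepsilon_2=0.
\end{gather*}
Both laws belong to $\mathcal P(A,m)$ because $|\Delta h|\le2$. On $[-M+1,M-1]$ the conditional density of $\mu$ given $(Z,V_1,V_2)$ equals $1/(2M)$. Hence, on the event $|\mu|\le M-1$, which has probability $1-1/M$, we have $\E[\Delta h\mid Z,\mu]=\cT h(Z)$ and
\begin{equation}\label{ideal}
Y_2=\mu^0,\qquad Y_1=\mu^0+\zeta-\{\cT h(Z)-\E[\cT h]\}.
\end{equation}
If \eqref{ideal} held surely, the two $N$-sample laws would have Kullback--Leibler divergence $N\Var(\cT g)/2\le1/2$. Their total variation distance would then be at most $1/2$ by Pinsker's inequality. The actual distance is therefore at most $1/2+N/M$. The two risks of any estimator sum to at least $|\theta(g)|(1/2-N/M)$, and we let $M\to\infty$.

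For the last claim take $g(v)=\sin(\delta e'v)/(2\sqrt N)$ with $\delta>0$ small and fixed.
\end{proof}

We will truncate polynomials as follows. Fix a smooth $\chi:\R^d\to[0,1]$ that equals one on $|v|\le1$ and zero on $|v|\ge2$, and put $h^L(v)=h(v)\chi(v/L)$ for $L\ge1$. For a fixed polynomial $h$ of degree at most $n$, the derivatives of $h^L$ up to order $s$ are bounded by $KL^n$. The Cauchy--Schwarz inequality and the exponential moment give
\begin{equation}\label{trunc}
\|\cT h^L-\cT h\|+|\theta(h^L)-\theta(h)|\le K\exp(-L/K),
\end{equation}
uniformly over bounded sets of $(A,m)$.

\begin{lemma}\label{linst}
Suppose Assumptions~\ref{a1} and \ref{a2} hold and $A\in\mathcal U$.
\begin{enumerate}[label=(\roman*)]
\item There are $r>1$ and a neighborhood of $(A,m)$ on which each $\phi_\nu$ is a smooth $L^2$-valued function of the first stage, with derivatives of orders $0,\ldots,s$ bounded in norm by $Kr^{-|\nu|}$.
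\item If $\Sigma_1=\Sigma_2$, then $\|\phi_\nu\|\le K^nn^{-n/2}$, where $n=|\nu|$.
\item $\E\phi_\nu=0$, the identities \eqref{diag} hold, and $\alpha_J$ is real whenever it is defined.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\in\mathbb C^d$ with all $|z_j|=r\ge1$, put $\xi_z=(P')^{-1}\mathrm{diag}(z)P'\xi$. Then $f(\xi_z)=\sum_\nu z^\nu f_\nu(\xi)$ and $|\xi_z|\le r\kappa|\xi|$. Cauchy's inequality in $z$ gives
\begin{equation}\label{cauchy}
|f_\nu(\xi)\exp\{-p(\xi)\}|\le r^{-|\nu|}\exp\Big\{Kr|\xi|+\tfrac12\big(\|S\|+r^2\kappa^2\|ASA'\|\big)|\xi|^2\Big\},
\end{equation}
with $K$ independent of $r$.

(i) Choose $r>1$ with $\|S\|+r^2\kappa^2\|ASA'\|<1$. The right side of \eqref{cauchy} is then square integrable against $\exp(-|\xi|^2)$. Since the eigenvalues are simple and there is no resonance of order two, $\rho_j$, $P$, $w$ and $S$ extend holomorphically to a complex ball around $(A,m)$. On a small enough ball, \eqref{cauchy} holds with a common square-integrable envelope times $r^{-|\nu|}$. Cauchy's estimates in $(A,m)$, applied for each $\xi$, give the same bound up to a constant for derivatives of any fixed order on a smaller ball. Integrating over $\xi$ proves (i).

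(ii) Here $S=0$. Take $r=\sqrt n$ in \eqref{cauchy} and use $2Kr|\xi|\le2K^2r^2+|\xi|^2/2$.

(iii) We have $\E\phi_\nu=\cB\phi_\nu(0)=0$. Let $M_t(\xi)=\E\exp(\xi'V_t)$. For $\phi\in L^2(Z)$,
\[
\E[\phi(Z)\exp(\xi'V_1)]=\cB\phi(\xi)M_1(\xi),\qquad
\E[\phi(Z)\exp(\xi'V_2)]=\cB\phi(A'\xi)M_2(\xi).
\]
By \eqref{wS}, $M_2(\xi)\exp\{-p(A'\xi)\}=M_1(\xi)\exp\{-p(\xi)\}$. Also $f_\nu(A'\xi)=\rho^\nu f_\nu(\xi)$. Therefore
\[
\cB\phi_\nu(A'\xi)M_2(\xi)=\rho^\nu\cB\phi_\nu(\xi)M_1(\xi),\qquad
\sum_\nu\cB\phi_\nu(\xi)M_1(\xi)=(e'\xi)M_2(\xi).
\]
These are the identities \eqref{diag} for $h(v)=\exp(\xi'v)$. Each side of \eqref{diag} is the integral of $h$ against a finite complex measure, because $\sum_\nu\|\phi_\nu\|<\infty$ and $\theta(h)=\E[e'\Sigma_2^{-1}(V_2-m)h(V_2)]$. Uniqueness of Fourier transforms extends \eqref{diag} to $\Gamma$. Finally, $f$ and $p$ have real coefficients, so complex conjugation permutes the terms of \eqref{series}.
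\end{proof}

For a symmetric matrix $B$, let $\cG_B=\exp(\frac12\sum_{j,k}B_{jk}\partial_j\partial_k)$ act on polynomials. Then $\cG_{B_1}\cG_{B_2}=\cG_{B_1+B_2}$ and $\cG_B(H\circ A)=(\cG_{ABA'}H)\circ A$. If $G\sim N(0,B)$, then $\cG_BH(x)=\E H(x+G)$ and $\cG_{-B}H(x)=\E H(x+iG)$. Define
\[
H_\nu(x)=(P^{-1}x)^\nu,\qquad h_\nu(v)=(\cG_{S-\Sigma_1}H_\nu)(v+w).
\]

\begin{lemma}\label{lpoly}
Suppose Assumptions~\ref{a1} and \ref{a2} hold and $A\in\mathcal A$. Then
\[
\cT h_\nu=(\rho^\nu-1)\E[h_\nu(V_1)\mid Z],\qquad\theta(h_\nu)=(\cG_{ASA'}\partial_eH_\nu)(Aw),
\]
and $\theta(h_\nu)$ is a nonzero polynomial in $m$.
\end{lemma}
\begin{proof}
We have $\Omega_1+S-\Sigma_1=S-I_d$, $\Omega_2+S-\Sigma_1=A(S-I_d)A'$ and $m+w=Aw$. Hence
\[
\E[h_\nu(V_1)\mid Z]=(\cG_{S-I_d}H_\nu)(Z+w),\qquad
\E[h_\nu(V_2)\mid Z]=\{\cG_{S-I_d}(H_\nu\circ A)\}(Z+w).
\]
Since $H_\nu\circ A=\rho^\nu H_\nu$, the first formula follows. The second follows from $\Sigma_2+S-\Sigma_1=ASA'$. The spanning condition says that no coordinate of $P^{-1}e$ vanishes, so $\partial_eH_\nu\not\equiv0$. The operator $\cG_{ASA'}$ is invertible and $m\mapsto Aw$ is a linear bijection, which proves the last claim.
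\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

(i) For a real polynomial $h$ and $z\in\R^d$, let $\cT_0h(z)=\E h(Az+U_2)-\E h(z+U_1)$. This map does not raise degrees, and it acts on the homogeneous part of top degree by $H\mapsto H\circ A-H$. On polynomials of degree at most $n$ modulo constants, its determinant is thus $\prod_{1\le|\nu|\le n}(\rho^\nu-1)=0$. Hence there is a nonconstant real polynomial $h_0$ of degree at most $n$ for which $\cT_0h_0$ is constant.

The top-degree part $H$ of $h_0$ satisfies $H\circ A=H$, so $\partial_uH=(\partial_{Au}H)\circ A$ for every vector $u$. If $\partial_eH\equiv0$, it would follow that $\partial_{A^ke}H\equiv0$ for all $k$, and $H$ would be constant. Therefore $\partial_eH\not\equiv0$.

Put $w=(A-I_d)^{-1}m$ and $h(v)=h_0(v+w)$. Then $\cT h(Z)=\cT_0h_0(Z+w)$ is constant, and
\[
\theta(h)=\E[\partial_eh_0(Aw+AZ+U_2)]
\]
is a polynomial in $m$ with top-degree part $\partial_eH(Aw)\not\equiv0$. Fix $m$ with $\theta(h)\ne0$. Let $L$ be a large multiple of $\ln N$, and let $g=h^L/(KL^n)$ with $K$ large enough that $g\in\Gamma$. By \eqref{trunc}, for large $N$,
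\begin{equation}\label{witness}
\Var(\cT g)<1/N,\qquad|\theta(g)|\ge K^{-1}(\ln N)^{-n}.
\end{equation}
Lemma~\ref{llow} gives the lower bound, and Lemma~\ref{lup} then excludes a representer.

For density, take $A\in\mathcal S$ with $|\rho_1|<1<|\rho_2|$. Keep the eigenvectors fixed and multiply $\rho_2$, together with its conjugate if it is not real, by a real number near one, so that $-\ln|\rho_2|/\ln|\rho_1|$ becomes a rational number $j/k$. Then $(\rho_1\bar\rho_1)^j(\rho_2\bar\rho_2)^k=1$ is a resonance.

(ii) Let $O_j$ be the set of $(A,m)\in\mathcal S\times\R^d$ for which there exist $N\ge j$ and $g\in\Gamma$ with $\Var(\cT g)<1/N$ and $|\theta(g)|>jr_N$. For fixed $g$ both quantities are continuous in $(A,m)$ by dominated convergence, so $O_j$ is open. By \eqref{witness} it contains every pair covered by (i), so it is dense. By Baire's theorem $\bigcap_jO_j$ is a dense $G_\delta$ set, and Lemma~\ref{llow} gives $\limsup\cR_N/r_N=\infty$ on it. For the last statement take $r_N=\exp(-\sqrt{\ln N})$ and use Lemma~\ref{lup}.\qed

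\subsection{Proof of Theorem~\ref{t2}}

For a node, $|\rho^\nu|$ is bounded away from one, so Assumption~\ref{a3} holds. Now fix any invertible $A$ and consider the matrices $tA$, $t>0$. For $|\nu|=n\ge2$, the inequality $|t^n\rho^\nu-1|<n^{-d-1}$ confines $\ln t$ to an interval of length $O(n^{-d-2})$. There are $O(n^{d-1})$ such indices. By the Borel--Cantelli lemma, almost every $t$ satisfies only finitely many of these inequalities. Only countably many $t$ give a resonance. Thus Assumption~\ref{a3} holds almost everywhere on each such ray, and hence for almost every matrix by Fubini's theorem.

Under the remaining hypotheses, Lemma~\ref{linst}(i) gives $\sum_\nu\|\phi_\nu\|/|\rho^\nu-1|\le K\sum_nn^{2d}r^{-n}<\infty$. The limit $\alpha_0$ of $\alpha_J$ is a representer by \eqref{diag}. Lemmas~\ref{lup} and \ref{llow} give $\cR_N\asymp N^{-1/2}$.

Let $\delta=\|\widehat A-A\|+|\widehat m-m|$. Its law is the same throughout $\mathcal P(A,m)$, and $\delta=O_p(N^{-1/2})$. We work on the event $\delta\le N^{-1/3}$ with $N$ large. The eigenvalues are simple and nonzero, so $\widehat\rho_j/\rho_j=1+O(\delta)$. For $n=|\nu|\le J$,
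\[
|\widehat\rho^{\,\nu}-\rho^\nu|\le Kn\delta|\rho^\nu|\le Kn\delta(1+|\rho^\nu-1|)\le Kn^{d+2}\delta\,|\rho^\nu-1|.
\]
Since $J^{d+2}\delta\to0$, no estimated denominator vanishes, and
\[
\Big|\frac1{\widehat\rho^{\,\nu}-1}-\frac1{\rho^\nu-1}\Big|\le Kn^{2d+3}\delta.
\]
Lemma~\ref{linst}(i) also gives $\|\widehat\phi_\nu-\phi_\nu\|\le Kr^{-n}\delta$. Summing over $\nu$,
\[
\|\widehat\alpha-\alpha_0\|\le K\delta+K\sum_{n>J}n^{2d}r^{-n}=K\delta+o(N^{-1/2}).
\]
Conditionally on the first half of the sample, Lemma~\ref{lup} shows that $\widehat\theta$ has bias at most $2\|\widehat\alpha-\alpha_0\|$ and variance at most $K/N$.\qed

\subsection{Proof of Theorem~\ref{t3}}

Here $S=0$, so $A\in\mathcal U$. We write $n=|\nu|$ and $\sigma=\sigma(A)$.

\emph{Upper bound.} The risk is bounded, so there is nothing to prove if $\sigma=\infty$. Otherwise there is no resonance, and for each $\tau>\sigma$ we have $|\rho^\nu-1|\ge K^{-1}n^{-\tau n}$ for all $\nu$. If $\sigma<1/2$, take $\tau<1/2$. By Lemma~\ref{linst}(ii) the series \eqref{series} converges absolutely, and its limit is a representer.

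In general take $\tau>\max\{\sigma,1/2\}$. Lemma~\ref{linst}(ii) and \eqref{diag} give
\[
\|\alpha_J\|\le K^JJ^{(\tau-1/2)J},\qquad
|\E[\alpha_J\cT\gamma_0]-\theta_0|\le\sum_{|\nu|>J}\|\phi_\nu\|\le K^JJ^{-J/2}.
\]
Let $J$ be the largest integer with $J^{2\tau J}\le N$. Then $J\ln J\sim(\ln N)/(2\tau)$, and Lemma~\ref{lup} yields $\cR_N\le K^JJ^{-J/2}=N^{-1/(4\tau)+o(1)}$. Letting $\tau$ decrease proves ``$\ge$'' in \eqref{exponent}.

\emph{The numerators.} We claim that for almost every $m$ there is a constant $K$ with
\begin{equation}\label{num}
|\theta(h_\nu)|\ge K^{-n}\quad\text{for all but finitely many }\nu.
\end{equation}
It suffices to prove this for almost every $t$ on each line $Aw=v_0+te$. No coordinate of $\bar e=P^{-1}e$ vanishes, so the coordinates of $x=P^{-1}Aw$ can be written as $x_j=\bar e_j(t+t_j)$ with $t_j\in\mathbb C$. By Lemma~\ref{lpoly},
\[
\theta(h_\nu)=x^\nu\sum_j\frac{\nu_j}{t+t_j}=x^\nu\,\frac{nQ_\nu(t)}{\prod_j(t+t_j)},
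\]
where $Q_\nu$ is monic of degree $d-1$. The real $t$ within distance $n^{-d-1}$ of a root of $Q_\nu$ form a set of measure at most $2dn^{-d-1}$, and these measures are summable over $\nu$. Thus, for almost every $t$, all $x_j$ are nonzero and $|Q_\nu(t)|\ge n^{-d^2}$ for all but finitely many $\nu$. This proves \eqref{num}.

\emph{Lower bound.} By Lemma~\ref{llow} the exponent is at most $1/2$, so we may assume $\sigma>1/2$. Fix $m$ satisfying \eqref{num} and a finite $\tau\in(0,\sigma)$. There are infinitely many $\nu$ with $|\rho^\nu-1|\le n^{-\tau n}$, and we let $n\to\infty$ along them.

We have $h_\nu(v)=\E H_\nu(v+w+iG)$ with $G\sim N(0,\Sigma_1)$, and $\E|G|^n\le(K\sqrt n)^n$. Hence $h_\nu$ and its derivatives up to order $s$ are bounded at $v$ by $K^n(|v|+\sqrt n)^n$. In particular, their $L^4$ norms at $V_1$ and $V_2$ are at most $(K\sqrt n)^n$, and Lemma~\ref{lpoly} gives
\[
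\|\cT h_\nu\|\le n^{-\tau n}(K\sqrt n)^n.
\]
Take $L=\sqrt n\ln n$. The derivatives of $h_\nu^L$ up to order $s$ are bounded by $B_n=(K\sqrt n\ln n)^n$. By the Cauchy--Schwarz inequality and the Gaussian tail bound, for large $n$,
\[
\|\cT h_\nu^L-\cT h_\nu\|+|\theta(h_\nu^L)-\theta(h_\nu)|\le\exp\{-n(\ln n)^2/K\}.
\]
Let $g$ be the real or the imaginary part of $h_\nu^L/B_n$, whichever gives the larger $|\theta(g)|$. For large $n$,
\[
g\in\Gamma,\qquad\|\cT g\|\le n^{-\tau n},\qquad|\theta(g)|\ge K^{-n}/B_n=n^{-n/2-o(n)}.
\]
Lemma~\ref{llow} with $N=\lfloor n^{2\tau n}\rfloor$ gives $\cR_N\ge N^{-1/(4\tau)-o(1)}$ along a subsequence. Letting $\tau\uparrow\sigma$ proves ``$\le$'' in \eqref{exponent}. The exponent is below $1/2$, so Lemma~\ref{lup} excludes a representer.\qed

\subsection{Proof of Theorem~\ref{t4}}

Put $\eta=N^{-1/(2s+3)}$. Write $\cT_c$ and $\theta_c$ for the operator and the functional of the model without covariate at the first stage $(A(c),m)$.

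(i) The function $\omega$ takes a rational value at some $c_*\in(0,1)$. As in the proof of Theorem~\ref{t1}, $A(c_*)$ has a resonance $\nu$, of order $n$ say. By Lemma~\ref{lpoly}, for $m$ outside the zero set of a nonzero polynomial, the real or imaginary part $h$ of $h_\nu$ satisfies $\cT_{c_*}h=0$ and $\theta_{c_*}(h)\ne0$. The number $\theta_c(h)$ and the coefficients of $\cT_ch$ are polynomials in $A(c)$, so
\[
\|\cT_ch\|+|\theta_c(h)-\theta_{c_*}(h)|\le K|c-c_*|.
\]
Let $\psi\ge0$ be smooth and supported in $[-1,1]$, with integral one. Let $L$ be a multiple of $\ln N$ large enough that the right side of \eqref{trunc} is at most $\eta$. For a large constant $K_0$, the function
\[
g(v,c)=K_0^{-1}L^{-n}\eta^s\,h^L(v)\,\psi\{(c-c_*)/\eta\}
\]
belongs to $\Gamma$. For large $N$,
\[
\|\cT g\|^2\le KL^{-2n}\eta^{2s+3}\le1/N,\qquad|\theta(g)|\ge K^{-1}L^{-n}\eta^{s+1}.
\]
Lemma~\ref{llow} gives the lower bound. Since $(s+1)/(2s+3)<1/2$, Lemma~\ref{lup} excludes a representer.

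(ii) For a saddle with $d=2$ the eigenvalues are real, and so are the functions $\phi_\nu(z,c)$ built from $(A(c),m)$. Put $\Theta_\nu(c)=\E[\phi_\nu(Z,c)\gamma_0(V_1,c)]$. The law of $(Z,V_1)$ does not depend on $c$. Lemma~\ref{linst}, the compactness of $[0,1]$ and Leibniz's rule therefore give $r>1$ such that
\[
\sup_c\|\phi_\nu(\cdot,c)\|+\sup_c|\Theta_\nu^{(s)}(c)|\le Kr^{-|\nu|},\qquad
\theta_0=\sum_\nu\int_0^1\Theta_\nu(c)\,dc.
\]

Let $c_\nu$ minimize $|\nu_1-\nu_2\omega(c)|$ over $[0,1]$. Then
\begin{equation}\label{twist}
|\rho(c)^\nu-1|\ge\big||\rho_1(c)|^{\nu_1-\nu_2\omega(c)}-1\big|
\ge K^{-1}\min\{1,|\nu_1-\nu_2\omega(c)|\}\ge K^{-1}|c-c_\nu|.
\end{equation}
For $\nu_2\ge1$ the last step holds because the derivative of $\omega$ is bounded away from zero. For $\nu_2=0$ the minimum equals one.

We discard a small interval around $c_\nu$ and replace its contribution by extrapolation. Let $N$ be large enough that $\eta<1/4$. Put $I_\nu=[c_\nu-\eta,c_\nu+\eta]\cap[0,1]$, and let $\widetilde I_\nu\subset[0,1]\setminus I_\nu$ be an adjacent interval of length $\eta$. Let $k_\nu$ be the polynomial of degree below $s$ such that $\int_{\widetilde I_\nu}k_\nu Q=\int_{I_\nu}Q$ for every polynomial $Q$ of degree below $s$. Rescaling $\widetilde I_\nu$ to unit length shows that $|k_\nu|\le K$ on $\widetilde I_\nu$. Define
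\[
W_\nu=1_{[0,1]\setminus I_\nu}+k_\nu1_{\widetilde I_\nu},\qquad
\alpha(z,c)=\sum_\nu\frac{W_\nu(c)\,\phi_\nu(z,c)}{\rho(c)^\nu-1},
\]
where the $\nu$-th term is zero on $I_\nu$. Then $\alpha$ has mean zero, and \eqref{twist} gives
\[
\|\alpha\|\le K\sum_\nu r^{-|\nu|}\Big(\int_{|u|\ge\eta}u^{-2}\,du\Big)^{1/2}\le K\eta^{-1/2}.
\]
By \eqref{diag}, $\E[\alpha\,\cT\gamma_0]=\sum_\nu\int W_\nu\Theta_\nu$. Expanding each $\Theta_\nu$ to order $s-1$ around $c_\nu$ gives
\[
|\E[\alpha\,\cT\gamma_0]-\theta_0|\le\sum_\nu\Big|\int_{\widetilde I_\nu}k_\nu\Theta_\nu-\int_{I_\nu}\Theta_\nu\Big|\le K\eta^{s+1}.
\]
Lemma~\ref{lup} now yields $\cR_N\le K\{\eta^{s+1}+(N\eta)^{-1/2}\}\le KN^{-(s+1)/(2s+3)}$.\qed

\end{document}
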